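# The implicit midpoint rule for nonexpansive mappings with a linear majorant

Claude

*Autonomous unpublished manuscript*

**Abstract**

The implicit midpoint rule (IMR), with parameters $t_n\in(0,1]$ and $\sum t_n=\infty$, is studied for mappings $T$ of a real Banach lattice that have a fixed point and satisfy $|Tx-Ty|\le K|x-y|$, where $K$ is a positive linear operator of norm at most one. Two properties of $K$ are shown to pass to $T$. First, the IMR converges in norm in $L^q$ for $1<q<\infty$, and in $L^1$ if $K$ is mean ergodic. No compactness is assumed. Second, if $\|(I-K)e^{-s(I-K)}\|=O(s^{-\beta})$ with $\frac12<\beta\le1$, then $\|x_n-Tx_n\|=O((t_0+\dots+t_{n-1})^{-\beta})$. The condition on $K$ is also necessary for a uniform bound of this order. Applications to scalar periodic evolution equations and to Fredholm integral equations are given.

**MSC:** 47J25; 47H09; 47B65; 45G10

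**Keywords:** implicit midpoint rule; nonexpansive mapping; Banach lattice; majorant; strong convergence; asymptotic regularity

## 1 Introduction

Let $T$ be a nonexpansive mapping and let $A=I-T$. Applied with stepsizes $2\lambda_n$ to the equation $u'=-Au$, the implicit midpoint rule (IMR) reads

$$x_{n+1}=x_n-2\lambda_nA\Big(\frac{x_n+x_{n+1}}2\Big).\tag{1.1}$$

Alghamdi, Alghamdi, Shahzad and Xu [1] proposed this recursion as a fixed point method. With $\lambda_n=t_n/(2-t_n)$ it takes the following form.

**Algorithm** Choose $x_0$ and compute

$$x_{n+1}=(1-t_n)x_n+t_nT\Big(\frac{x_n+x_{n+1}}2\Big),\quad n\ge0,\tag{1.2}$$

where the parameters are *admissible*, that is, $t_n\in(0,1]$ and $\sum t_n=\infty$.

The elapsed time $\tau_n=2\sum_{k<n}\lambda_k$ lies between $\sum_{k<n}t_k$ and twice that sum.

Weak convergence in Hilbert spaces is proved in [1] under conditions that include $\liminf t_n>0$. The result is applied there to the period map of an evolution equation and to the operator

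$$(Tx)(t)=g(t)+\int_0^1F(t,s,x(s))\,ds,\qquad |F(t,s,a)-F(t,s,b)|\le|a-b|.\tag{1.3}$$

This operator is more than nonexpansive. It satisfies the pointwise inequality

$$|Tx-Ty|\le K|x-y|\quad\text{for all }x,y,\tag{1.4}$$

where $K$ is a positive linear operator with $\|K\|\le1$, namely $Kx=\int_0^1x$. We call such a $K$ a *majorant* of $T$. Period maps of many scalar equations also have majorants.

If the spectral radius of $K$ is less than one, then (1.4) is a contraction condition of Perov's type [2]. At spectral radius one, as in (1.3), the error bound that comes from (1.4) need not even tend to zero. We ask whether the IMR for $T$ nevertheless behaves as well as the IMR for $K$. For real scalars the answer is affirmative in two respects.

- Norm convergence is inherited in $L^q$, $1\le q<\infty$, whenever $T$ has a fixed point. For $q>1$ it therefore holds with every majorant (Theorem 2.4).
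- A residual rate $\tau_n^{-\beta}$ with $\frac12<\beta\le1$ is inherited in every Banach lattice (Theorem 2.7).

In particular, if (1.3) has a fixed point and $\liminf t_n>0$, then $\|x_n-Tx_n\|_2=o(1/n)$. For complex-valued $F$, the worst-case residual is at least of order $1/\sqrt n$.

For general nonexpansive mappings, Mann's method need not converge in norm [3]. Its residual is $O((\sum_{k<n} t_k(1-t_k))^{-1/2})$ [4, 5], and this is sharp [6]. Norm convergence is known under compactness [7], for odd mappings [8], and for the IMR with an added viscosity term [9]. The order $1/n$ is known for anchored iterations [10], and its continuous analogue for gradient flows [11]. Here the algorithm is unmodified, and $T$ need not be compact, odd, order preserving or of gradient type.

The closest earlier results known to us concern linear semigroups with $0\le S_s\le P_s$. Arendt and Batty [12] showed that ergodicity passes from $P$ to $S$ when the norm is order continuous. Glück [13] showed that analyticity does, and noted that this fails for complex semigroups dominated in modulus. Our theorems are counterparts of these results for nonlinear mappings and variable steps. The proofs do not use them.

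## 2 Convergence analysis

In this section $E$ is a real Banach lattice, $T:E\to E$ has a majorant $K$, and $\{x_n\}$ is given by (1.2) with admissible parameters. The right-hand side of (1.2) is a strict contraction in $x_{n+1}$. Hence the algorithm is well defined, and it preserves every closed convex $T$-invariant set.

We split each step into an implicit and an explicit half step. Put

$$z_{2n}=x_n,\quad z_{2n+1}=\frac{x_n+x_{n+1}}2,\quad \mu_{2n+1}=\mu_{2n+2}=\lambda_n\in(0,1],\quad \sigma_k=\sum_{i=1}^k\mu_i.$$

Let $k^*=k$ for odd $k$ and $k^*=k-1$ for even $k$. Then (1.1) says that

$$z_k=z_{k-1}-\mu_kAz_{k^*}.\tag{2.1}$$

Let $y:[0,\infty)\to E$ be the piecewise affine path with $y(\sigma_k)=z_k$. Write $r_k=\|Az_k\|$, and set $r(s)=r_k$ for $\sigma_k\le s<\sigma_{k+1}$. Thus $r(\tau_n)=\|x_n-Tx_n\|$. Finally, put

$$\omega(s,h)=\frac{\|y(s+h)-y(s)\|}{h}.$$

### 2.1 Properties of the algorithm

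Apart from Lemma 2.1(iii), this subsection uses only that $T$ is a nonexpansive mapping of a real Banach space. We write $R_{n,k}$ for the linear operator that carries $x_k$ to $x_n$ when (1.2) is applied to $K$.

**Lemma 2.1** *Let $\{x_n'\}$ be a second IMR sequence for $T$ with the same parameters. Then*

(i) *$\|x_n-x_n'\|$ is nonincreasing;*

(ii) *$r$ is nonincreasing, and $y$ is $r(a)$-Lipschitz on $[a,\infty)$;*

(iii) *$R_{n,k}$ is positive and $|x_n-x_n'|\le R_{n,k}|x_k-x_k'|$ for $n\ge k$.*

*Proof* For $d_n=x_n-x_n'$ we have
$$\|d_{n+1}\|\le(1-t_n)\|d_n\|+\tfrac{t_n}2(\|d_n\|+\|d_{n+1}\|),$$
which gives (i). Similarly,
$$(I-\tfrac{t_n}2K)|d_{n+1}|\le\big((1-t_n)I+\tfrac{t_n}2K\big)|d_n|.$$
The inverse of $I-\frac{t_n}2K$ is positive, so (iii) follows.

Put $w_k=Tz_{k-1}-Tz_k$. By (2.1), $\|w_k\|\le\mu_kr_{k^*}$ and

$$(1+\mu_k)Az_k=Az_{k-1}+w_k\ \ (k\text{ odd}),\qquad Az_k=(1-\mu_k)Az_{k-1}+w_k\ \ (k\text{ even}).\tag{2.2}$$

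In both cases $r_k\le r_{k-1}$. With (2.1) this proves (ii). □

The next lemma is in the spirit of inequalities of Ishikawa [7] and Goebel and Kirk [14]. It says that if the residual is almost constant, then some piece of $y$ is almost straight.

**Lemma 2.2** *For $a\ge0$ and $h\ge1$ there is $b\in[a,a+h+2]$ such that*
$$\omega(b,h)\ge r(a)-e^{4h+4}\big(r(a)-r(a+2h+3)\big).$$

*Proof* Put $\rho=r(a)$ and $\delta=\rho-r(a+2h+3)$. For $a\le b\le c$ let
$$\gamma(b,c)=\rho(c-b)-\|y(c)-y(b)\|.$$
This is nonnegative and nondecreasing in $c$. It suffices to find $b\in[a,a+h+2]$ and $c\ge b+h$ with $\gamma(b,c)\le e^{4h+4}\delta$.

Let $k,j,l$ be the first indices with $\sigma_k\ge a$, $\sigma_j\ge\sigma_k+h$ and $\sigma_l\ge\sigma_j+h$. Then $\sigma_j\le a+h+2$, and $\rho-\delta\le r_i\le\rho$ for $k\le i\le l$.

*Case 1: $\mu_i\le\frac12$ for all $j<i\le l$.* Choose a functional $\phi$ with $\|\phi\|\le1$ and $\phi(Az_l)=r_l$, and put $d_i=\rho-\phi(Az_i)\ge0$ for $j\le i\le l$. By (2.2), $d_{i-1}\le(1+\mu_i)d_i$ for odd $i$ and $(1-\mu_i)d_{i-1}\le d_i$ for even $i$. In both cases $d_{i-1}\le e^{2\mu_i}d_i$. Since $d_l\le\delta$, all the $d_i$ are at most $e^{2h+2}\delta$. Applying $\phi$ to (2.1) and summing, we get
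$$\gamma(\sigma_j,\sigma_l)\le(h+1)e^{2h+2}\delta\le e^{4h+4}\delta.$$

*Case 2: otherwise.* Since $\mu_i=\mu_{i^*}$, there is an odd $m\in[j,l]$ with $\mu_m>\frac12$. For $k<i<m$ and $\kappa=\mu_i/\mu_m$, (2.1) gives
$$(1+\kappa)(z_i-z_m)+\mu_i(z_{i^*}-z_m)=(z_{i-1}-z_m)+\kappa(z_i-z_{m-1})+\mu_i(Tz_{i^*}-Tz_m).$$
For either parity of $i$, collecting like terms and taking norms yields
$$(1+\kappa)\|z_i-z_m\|\le\|z_{i-1}-z_m\|+\kappa\rho(\sigma_{m-1}-\sigma_i).$$
Equivalently, $\gamma(\sigma_{i-1},\sigma_m)\le(1+\kappa)\gamma(\sigma_i,\sigma_m)$. Now $1+\kappa\le e^{2\mu_i}$ and $\gamma(\sigma_{m-1},\sigma_m)=\mu_m(\rho-r_m)\le\delta$. Hence $\gamma(\sigma_k,\sigma_m)\le e^{4h+4}\delta$. □

A linear operator $S$ on a Banach space $X$, with $\|S\|\le1$, is *mean ergodic* if $X=\operatorname{Fix}(S)\oplus\overline{(I-S)X}$. By the mean ergodic theorem this always holds when $X$ is reflexive, and the sum is orthogonal when $X$ is a Hilbert space.

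**Lemma 2.3**

(i) *If $\{x_n\}$ is bounded, then $\|x_n-Tx_n\|\to0$.*

(ii) *If $T$ is linear and mean ergodic, then $\{x_n\}$ converges in norm to the component of $x_0$ in $\operatorname{Fix}(T)$.*

(iii) *Suppose that the IMR converges in norm from every point of a set $Q$, for all admissible parameters. If $\operatorname{dist}(x_n,Q)\to0$, then $\{x_n\}$ converges in norm.*

*Proof* (i) Letting $a\to\infty$ in Lemma 2.2 gives $\lim r(a)\le\operatorname{diam}\{x_n\}/h$ for every $h\ge1$.

(ii) The linear maps $x_0\mapsto x_n$ have norm at most one, commute with $T$, and fix the points of $\operatorname{Fix}(T)$. By (i) they tend to zero on the range of $I-T$, and hence on its closure.

(iii) Choose $k$ and $x_k'\in Q$ with $\|x_k-x_k'\|<\varepsilon$, and continue from $x_k'$ with the parameters $t_k,t_{k+1},\dots$. Lemma 2.1(i) gives $\limsup_{m,n}\|x_m-x_n\|\le2\varepsilon$. □

### 2.2 Strong convergence

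The idea of the next proof is that the iterates approach an order interval centred at their weak limit, and that $T$ is forced to be affine on this interval. For $f\ge0$ we write $[-f,f]=\{x:|x|\le f\}$ and $E_f=\bigcup_{m\ge1}[-mf,mf]$.

**Theorem 2.4** *Let $E$ be a real space $L^q(\Omega,\nu)$ with $1\le q<\infty$, and let $T:E\to E$ have a majorant $K$ and a fixed point. If $q=1$, assume that $K$ is mean ergodic. Then, for every $x_0$ and all admissible parameters, the IMR converges in norm to a fixed point of $T$.*

*Proof* By Lemma 2.1(i), $\|x_n-p\|$ is nonincreasing for each $p\in\operatorname{Fix}(T)$. By Lemma 2.3(i), $x_n-Tx_n\to0$. So any norm limit is a fixed point. In Steps 1–3 we take $q=2$.

*Step 1: the moduli converge.* The two facts just stated imply that $\{x_n\}$ converges weakly to a fixed point $p$, by demiclosedness and Opial's argument [1, Lemmas 2.4 and 2.5]. Replacing $T$ by $T(\cdot+p)-p$, we may assume that $T0=0$ and $x_n\rightharpoonup0$.

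Let $\Pi$ be the orthogonal projection onto $\operatorname{Fix}(K)$. By Lemma 2.3(ii), $R_{n,k}\to\Pi$ strongly as $n\to\infty$, so $\Pi$ is positive. Also $\Pi R_{n,k}=\Pi$, because $\Pi K=\Pi$. Lemma 2.1(iii) gives
$$|x_n|\le R_{n,k}|x_k|.\tag{2.3}$$
Applying $\Pi$, we see that $\Pi|x_k|$ decreases with $k$. It therefore converges in norm to some $f\ge0$ with $Kf=f$. Taking norms in (2.3) gives $\lim_n\|x_n\|\le\|\Pi|x_k|\|$, whence
$$\big\||x_k|-\Pi|x_k|\big\|^2=\|x_k\|^2-\big\|\Pi|x_k|\big\|^2\to0.$$
Thus $|x_n|\to f$ in norm.

*Step 2: $T$ is additive on $[-f,f]$.* Let $v_1,v_2,v_3\in[-f,f]$ satisfy $v_1+v_2+v_3=0$. Then
$$\frac13\sum_{i=1}^3|x-v_i|\le|x|\vee f\quad\text{for all }x\in E.$$
Indeed, at each point of $\Omega$ the left-hand side is a convex function of the real number $x$, and it equals $|x|$ when $|x|\ge f$. Put $v=\frac13\sum_iTv_i$. By (1.4),
$$|Tx_n-v|\le K(|x_n|\vee f),$$
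and the right-hand side converges to $f$. On the other hand, $Tx_n\rightharpoonup0$ and $\|Tx_n\|\to\|f\|$. Therefore
$$\|f\|^2+\|v\|^2=\lim_n\|Tx_n-v\|^2\le\|f\|^2,$$
and $v=0$. Taking $v_3=0$ shows that $T$ is odd on $[-f,f]$. It follows that $T(v_1+v_2)=Tv_1+Tv_2$ whenever $v_1$, $v_2$ and $v_1+v_2$ belong to $[-f,f]$.

*Step 3: conclusion for $q=2$.* For $x\in E_f$ define $Sx=mT(x/m)$, where $m$ is a positive integer with $|x|\le mf$. By Step 2, $Sx$ is independent of $m$ and $S$ is additive. Since $\|Sx\|\le\|x\|$, $S$ extends to a linear operator of norm at most one on the Hilbert space $\overline{E_f}$.

The interval $[-f,f]$ is $T$-invariant, because $|Tx|\le K|x|$, and $T=S$ on it. By Lemma 2.3(ii), the IMR converges in norm from each of its points. Moreover,
$$\operatorname{dist}(x_n,[-f,f])=\|(|x_n|-f)^+\|\to0.$$
Lemma 2.3(iii) now applies.

*Step 4: general $q$.* Again assume $T0=0$. By Lemmas 2.1(iii) and 2.3(ii), $|x_n|\le R_{n,0}|x_0|\to w$, where $w\ge0$ and $Kw=w$. By Lemma 2.3(iii), it suffices to treat starting points in the invariant interval $[-w,w]$.

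Both $K$ and $T$ preserve $E_w$. All integrals below are over $\{w>0\}$. For $0\le g\in E_w$, differentiating the inequality $\|w+\varepsilon Kg\|^q\le\|w+\varepsilon g\|^q$ at $\varepsilon=0^+$ gives
$$\int(Kg)w^{q-1}d\nu\le\int gw^{q-1}d\nu.$$
For $x\in E_w$, apply $K$ to $2\alpha x-\alpha^2w\le x^2/w$ and take the supremum over rational $\alpha$. This gives $(Kx)^2/w\le K(x^2/w)$. Consequently,
$$\int(Kx)^2w^{q-2}d\nu\le\int x^2w^{q-2}d\nu.$$
The space $E_w$ is dense in $H=L^2(\{w>0\},w^{q-2}d\nu)$. So $K$ and $T$ extend by continuity from $E_w$ to $H$, where $K$ is still a majorant of $T$. By the case $q=2$, the IMR started in $[-w,w]$ converges in $H$. On $[-w,w]$, convergence in $H$ and in $E$ are equivalent by dominated convergence. □

The hypothesis for $q=1$ cannot be dropped. For $T=K$ we have $x_0-x_n\in(I-K)E$, so convergence from every $x_0$ forces $K$ to be mean ergodic.

### 2.3 Rate of convergence

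We return to an arbitrary real Banach lattice. The operators $P_s=e^{-s(I-K)}$ are positive and have norm at most one. Fix $\beta\in(\frac12,1]$ and consider the condition

(R$_\beta$) $\quad\|(I-K)P_s\|\le Bs^{-\beta}$ for all $s>0$ and some $B\ge1$.

By the spectral theorem, every self-adjoint majorant on $L^2$ satisfies (R$_1$) with $B=1$.

Each $\beta$ occurs as an exact exponent. On $\ell^2(\mathbb Z)$, let $K$ be the average of the shift and of convolution with the probability weights $c|j|^{-1-1/\beta}$, $j\ne0$. On $[-\pi,\pi]$ the symbol of $I-K$ has modulus comparable to $|\theta|$ and real part comparable to $|\theta|^{1/\beta}$. So $\|(I-K)P_s\|$ is comparable to $s^{-\beta}$ for $s\ge1$.

We first compare $y$ with a solution of the differential equation. The estimate (2.5) is of Kobayashi's type [15].

**Lemma 2.5** *For each $a\ge0$ there is an $r(a)$-Lipschitz path $u:[0,\infty)\to E$ such that, for all $b,c,s\ge0$,*

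$$|u(b+s)-u(c+s)|\le P_s|u(b)-u(c)|,\tag{2.4}$$

$$\|y(a+s)-u(s)\|\le r(a)\sqrt{s+3}.\tag{2.5}$$

*Proof* Let $\sigma_k\le a<\sigma_{k+1}$. Let $\bar u$ solve $\bar u'=-A\bar u$ on $[\sigma_k,\infty)$ with $\bar u(\sigma_k)=z_k$, and set $u(s)=\bar u(a+s)$. For $b,c\ge\sigma_k$, variation of constants shows that $d(s)=e^s|\bar u(b+s)-\bar u(c+s)|$ satisfies $d(s)\le d(0)+\int_0^sKd$. Iteration gives $d(s)\le e^{sK}d(0)$. This proves (2.4), and it also shows that $\|\bar u'\|\le r_k=r(a)$.

For $l\ge k$ and $s\ge\sigma_k$, put $v_l(s)=z_l-\bar u(s)$, $\varphi_l=\|v_l\|$ and
$$\Phi_l(s)=\Big((s-\sigma_l)^2+\sum_{k<i\le l}\mu_i^2\Big)^{1/2}.$$
We claim that $\varphi_l\le r_k\Phi_l$. This holds when $l=k$ and when $s=\sigma_k$. For $l>k$, (2.1) gives
$$\mu_lv_l'+v_l+\mu_lv_{l^*}=v_{l-1}+\mu_l(Tz_{l^*}-T\bar u).$$
An equation $\mu v'+\alpha v=g$ with $\mu,\alpha>0$ implies $\mu\|v\|'+\alpha\|v\|\le\|g\|$ almost everywhere. So, for either parity of $l$,
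$$\mu_l\varphi_l'+\varphi_l\le\varphi_{l-1}\quad\text{a.e.},\qquad\text{while}\qquad \mu_l\Phi_l'+\Phi_l=\frac{\Phi_l^2+\Phi_{l-1}^2}{2\Phi_l}\ge\Phi_{l-1}.$$
If the claim holds for $l-1$, then $e^{s/\mu_l}(\varphi_l-r_k\Phi_l)$ is nonincreasing, and the claim follows for $l$.

If $l\ge k$ and $\sigma_l\le a+s\le\sigma_{l+1}$, then $\Phi_l(a+s)^2$ and $\Phi_{l+1}(a+s)^2$ are at most $1+\sigma_{l+1}-\sigma_k\le s+3$. Convexity of the norm gives (2.5). □

The following lemma is the main step. It bounds the mean velocity over a window by the mean velocity over an earlier window of twice the length.

**Lemma 2.6** *Assume* (R$_\beta$). *Let $h\ge1$, let $N$ be a positive integer, and put*
$$M=M(h,N)=3N^2(BN^2h)^{1/\beta}.$$
*Then, for all $a\ge0$,*
$$\omega(a+M,h)\le\omega(a,2h)+r(a)\Big(\frac8N+\frac{6\sqrt M}h\Big).\tag{2.6}$$

*Proof* Put $\rho=r(a)$ and $\ell=(BN^2h)^{1/\beta}\ge h$, so that $M=3N^2\ell$. By (R$_\beta$),
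$$\|P_{s+\eta}-P_s\|\le\frac{\eta}{N^2h}\quad\text{for }s\ge\ell,\ \eta\ge0.\tag{2.7}$$
Take $u$ from Lemma 2.5, and set $w(s)=u(s+h)-u(s)$ and $f(s)=|w(s)|$. Then $\|f(s)\|\le\rho h$ and $f(s+\eta)\le P_\eta f(s)$.

Choose a positive functional $\phi$ with $\|\phi\|\le1$ and $\phi(f(M))=\|f(M)\|$. The function $\psi(s)=\phi(P_{M-s}f(s))$ is nonincreasing on $[0,M]$, with values in $[0,\rho h]$. Divide $[0,2N^2\ell]$ into $N^2$ equal intervals. One of them, say $[b,b+2\ell]$, satisfies
$$\psi(b)-\psi(b+2\ell)\le\rho h/N^2.$$
Put $s_i=b+\ell+ih/N$ for $0\le i\le2N$. We estimate
$$f_*=f(s_0)\wedge\dots\wedge f(s_N)$$
from both sides.

*Lower bound.* For $0\le i\le N$ let $F_i=P_{s_i-b}f(b)$ and $\Delta_i=F_i-f(s_i)$. Then $0\le\Delta_i\le F_i$ and
$$f_*\ge F_0-\sum_{i<N}|F_{i+1}-F_i|-\sum_{i\le N}\Delta_i.$$
Apply the positive functional $\chi=\phi\circ P_{M-s_0}$. We have $\chi(F_0)=\psi(b)\ge\|f(M)\|$. By (2.7), the first sum has norm at most $\rho h/N^2$. Since $M-s_i\ge\ell$ for $i\le N$, (2.7) also gives
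$$\chi(\Delta_i)\le\phi(P_{M-s_i}\Delta_i)+\frac{\rho h}{N^2}=\psi(b)-\psi(s_i)+\frac{\rho h}{N^2}\le\frac{2\rho h}{N^2}.$$
Consequently,
$$\|f_*\|\ge\|f(M)\|-5\rho h/N.\tag{2.8}$$

*Upper bound.* Let $g=|u(h/N)-u(0)|$ and
$$G=P_{s_0}g+\sum_{i<2N}|P_{s_{i+1}}g-P_{s_i}g|.$$
By (2.7), $\|G\|\le3\rho h/N$. By (2.4), $|u(s_{i+1})-u(s_i)|\le P_{s_i}g\le G$ for $i<2N$. Since $w(s_i)=u(s_{i+N})-u(s_i)$, we get $|w(s_{i+1})-w(s_i)|\le2G$ for $i<N$.

Any real numbers $\alpha_0,\dots,\alpha_N$ satisfy
$$\min_i|\alpha_i|\le\tfrac12|\alpha_0+\alpha_N|+\tfrac12\max_{i<N}|\alpha_{i+1}-\alpha_i|.$$
The first term on the right suffices if all have the same sign, and the second suffices otherwise. This inequality holds also in $E$, since by Kakutani's theorem each principal ideal is lattice isomorphic to a space of real continuous functions. Taking $\alpha_i=w(s_i)$ gives $f_*\le\frac12|u(s_0+2h)-u(s_0)|+G$. By (2.4),
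$$\|f_*\|\le\tfrac12\|u(2h)-u(0)\|+3\rho h/N.\tag{2.9}$$

Combining (2.8) and (2.9), we obtain
$$\frac{\|u(M+h)-u(M)\|}h\le\frac{\|u(2h)-u(0)\|}{2h}+\frac{8\rho}N.$$
Since $M\ge3h\ge3$, the error in (2.5) is at most $2\rho\sqrt M$ at each of the four times involved. This gives (2.6). □

**Theorem 2.7** *Let $K$ be a positive linear operator on a real Banach lattice $E$ with $\|K\|\le1$, and let $\frac12<\beta\le1$. The following are equivalent.*

(i) *$K$ satisfies* (R$_\beta$).

(ii) *There is a constant $C$ such that, for every $T:E\to E$ with majorant $K$, every $x_0$ and all admissible parameters,*
$$\|x_n-Tx_n\|\le\frac{C}{\tau_n^{\beta}}\max_{k\le n}\|x_k-x_0\|\quad\text{whenever }\tau_n\ge1.\tag{2.10}$$

*The constant $C$ can be chosen to depend only on $B$ and $\beta$. If $T$ has a fixed point, the maximum in* (2.10) *is at most $2\operatorname{dist}(x_0,\operatorname{Fix}(T))$.*

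*Proof* Assume (i). We apply Lemma 2.6 on dyadic scales. For $h_0\ge1$ and an integer $J\ge1$, put
$$h_j=2^jh_0,\qquad N_j=2^{10}(1+\min\{j,J-j\})^2,\qquad M_j=M(h_j,N_j).$$
Since $M_j\le3B^2N_j^6h_j^{1/\beta}$, there is a constant $c=c(B,\beta)$, independent of $J$ and $h_0$, such that
$$\sum_{j<J}\frac8{N_j}\le\frac1{32},\qquad\sum_{j<J}\frac{6\sqrt{M_j}}{h_j}\le c\,h_0^{\frac1{2\beta}-1},\qquad\sum_{j<J}M_j\le c\,h_J^{1/\beta}.$$
For the second sum use $N_j\le2^{10}(1+j)^2$ and $\beta>\frac12$. For the third use $N_j\le2^{10}(1+J-j)^2$. Fix $h_0$ so large that the second bound is at most $\frac1{32}$.

Let $D(s)=\max_{s'\le s}\|y(s')-x_0\|$, and let $s\ge s_*$, where $s_*=s_*(B,\beta)$ is sufficiently large. Then $[s/2,s]$ contains at least $16e^{4h_0+4}$ nonoverlapping intervals of length $2h_0+3$. On one of them $r$ drops by at most $e^{-4h_0-4}r(s/4)/16$. Lemma 2.2 therefore gives $b_0\in[s/2,s]$ with
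$$r(s)\le\omega(b_0,h_0)+\tfrac1{16}r(s/4).$$

Let $J\ge1$ be the largest integer with $c\,h_J^{1/\beta}\le s/4$, so that $h_J>\frac12(s/(4c))^\beta$. Define $b_{j+1}=b_j-M_j$ for $j<J$. All the $b_j$ are at least $s/4$. Summing (2.6) with $a=b_{j+1}$, $h=h_j$ and $N=N_j$, we get
$$\omega(b_0,h_0)\le\omega(b_J,h_J)+\tfrac1{16}r(s/4).$$
Moreover $b_J+h_J\le b_{J-1}\le s$, so $\omega(b_J,h_J)\le2D(s)/h_J$. As $4^\beta/8\le\frac12$, these inequalities give
$$s^\beta r(s)\le\tfrac12(s/4)^\beta r(s/4)+C_1D(s),\qquad C_1=4(4c)^\beta.$$
Iterating until the argument falls below $s_*$, we find that, for every $s>0$,
$$s^\beta r(s)\le s_*^\beta r(0)+2C_1D(s).$$

Take $s=\tau_n\ge1$, so that $D(s)=\max_{k\le n}\|x_k-x_0\|$. We have $x_0-x_n=\sum_{k<n}2\lambda_kAz_{2k+1}$ and $\|Az_{2k+1}-Ax_0\|\le2D(s)$ for $k<n$. Hence $r(0)\le3D(s)$, and (2.10) follows. The last assertion of the theorem follows from Lemma 2.1(i).

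Conversely, assume (ii) and fix $s\ge1$. For large $n$, apply (2.10) to $T=K$ with constant $\lambda_k=s/(2n)$. As $n\to\infty$, the $n$th iterate tends to $P_sx_0$, so $\|(I-K)P_s\|\le2Cs^{-\beta}$. For $s<1$ it is enough that $\|(I-K)P_s\|\le2$. □

**Corollary 2.8** *Under the hypotheses of Theorem 2.4 and* (R$_\beta$), *we have $\|x_n-Tx_n\|=o(\tau_n^{-\beta})$. In particular, let $T$ be a mapping of a real $L^2$ space with a fixed point and a self-adjoint majorant. Then the IMR converges in norm, $\tau_n\|x_n-Tx_n\|\to0$, and*
$$\|x_n-Tx_n\|\le C_0\,\frac{\operatorname{dist}(x_0,\operatorname{Fix}(T))}{t_0+\dots+t_{n-1}},\quad n\ge1,\tag{2.11}$$
*with an absolute constant $C_0$.*

*Proof* Let $p=\lim x_n$. Restarting (2.10) at $x_k$ gives $\limsup_n\tau_n^\beta\|x_n-Tx_n\|\le2C\|x_k-p\|$ for every $k$. Estimate (2.11) follows from (2.10) if $\tau_n\ge1$, and from $\|x_n-Tx_n\|\le2\operatorname{dist}(x_0,\operatorname{Fix}(T))$ otherwise. □

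The constants produced by the proof are large, and we have not tried to optimize them.

## 3 Applications

### 3.1 Periodic solutions of a scalar evolution equation

In a real $\sigma$-finite space $L^2(\Omega)$, consider Browder's periodic problem [16] in the form

$$\frac{du}{dt}+L(t)u=f(t,\cdot,u).\tag{3.1}$$

Assume that the linear part generates a strongly continuous $\xi$-periodic evolution system $U(t,s)$ of positive operators of norm at most one. Assume that $f:\mathbb R\times\Omega\times\mathbb R\to\mathbb R$ is measurable, $\xi$-periodic in $t$, and nonincreasing and $c$-Lipschitz in its last variable, with $f(\cdot,\cdot,0)\in L^1(0,\xi;L^2)$. Mild solutions then exist and are unique. Let $T$ be the period map $u(0)\mapsto u(\xi)$.

Add $cu$ to both sides of (3.1). The function $a\mapsto f(t,\cdot,a)+ca$ is again $c$-Lipschitz. So for two mild solutions, $d(t)=e^{ct}|u(t)-\tilde u(t)|$ satisfies
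$$d(t)\le U(t,0)d(0)+c\int_0^tU(t,s)d(s)\,ds.$$
Iteration gives $d(t)\le e^{ct}U(t,0)d(0)$. Thus $K=U(\xi,0)$ is a majorant of $T$.

Suppose that (3.1) has a $\xi$-periodic mild solution. By Theorem 2.4, the IMR converges in norm to the initial value of such a solution. No smoothing or compactness of $U$ is needed, so transport along a measure-preserving flow is covered. If $L(t)\equiv L$ is self-adjoint, then so is $K=e^{-\xi L}$. In that case Corollary 2.8 shows that the solution $u_n$ starting at $x_n$ satisfies
$$\|u_n(\xi)-u_n(0)\|=o(1/\tau_n).$$

### 3.2 Fredholm integral equations

On a $\sigma$-finite measure space, consider the real equation

$$x(t)=(Tx)(t):=g(t)+\int_\Omega F(t,s,x(s))\,d\nu(s).\tag{3.2}$$

Assume that $F$ is measurable, that $T0$ is a well-defined element of $L^2$, and that
$$|F(t,s,a)-F(t,s,b)|\le k(t,s)|a-b|,$$
where the integral operator $K$ with kernel $k$ has norm at most one on $L^2$. If (3.2) has a solution in $L^2$, then the IMR converges in norm to a solution. If $k$ is also symmetric, then (2.11) holds and the residual is $o(1/\tau_n)$. No symmetry of $F$ is required.

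The operator (1.3) is the case $k\equiv1$ on $[0,1]$. Here $K$ is a projection, so $(I-K)P_s=e^{-s}(I-K)$, and (R$_1$) holds on $C[0,1]$ as well. For continuous $g$, $F$ and $x_0$, Theorem 2.7 therefore gives (2.11) in the uniform norm too. Solvability has to be assumed. Contrary to a statement in [1, Section 3.2], it does not follow from the Lipschitz condition, as the equation $x=1+\int_0^1x$ shows.

Finally, (1.3) shows that the order in (2.11) is optimal and that real scalars are needed for it. Fix $n$ with $\tau_n\ge1$, and take $g=0$, $F(t,s,a)=(1-\alpha)a$ with $\alpha\ne0$, and $x_0=1$. The only solution is $0$, and
$$x_n=\prod_{k<n}\frac{1-\lambda_k\alpha}{1+\lambda_k\alpha},\qquad\|x_n-Tx_n\|=|\alpha x_n|.$$

For $\alpha=1/(2\tau_n)$ we have $x_n\ge1-\alpha\tau_n=\frac12$. The residual is therefore at least $1/(4\tau_n)$.

If complex values are allowed, choose $\alpha$ with $|1-\alpha|=1$ and $|\alpha|^2=1/(2\tau_n)$. Then $\operatorname{Re}\alpha=|\alpha|^2/2$, so the $k$th factor has squared modulus at least $1-2\lambda_k|\alpha|^2$. Hence $|x_n|^2\ge\frac12$, and the residual is at least $1/(2\sqrt{\tau_n})$, although the majorant is the same.
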